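\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}\newcommand{\mI}{\mathbf{I}}
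\newcommand{\mJ}{\mathbf{J}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\tsum}{{\textstyle\sum}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Square-Root Law for Over-the-Air\\ Clustered Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustered wireless federated learning (FL), $C$ cluster-heads replace the server and collect the clients' updates over the air. Neighbouring clusters interfere, and giving each its own time slot makes the uplink cost nearly linear in $C$. We determine the smallest possible cost when clients are numerous. Let $P$ be the signal-to-noise ratio from a client to its cluster-head. For any number of clients and arbitrary inter-cluster gains, cooperating cluster-heads can recover the exact sum of the updates at rate $\max_{g\in[C]}\frac{g}{2C}\log\frac{PC}{g^2}$. Our main result is a converse for all codes on static, fully known channels. For almost every realisation of the inter-cluster gains, however weak, the limiting capacity is at most $\frac1e\sqrt{P/C}$ nats if $P\le e^2C$, and at most $\frac12\log(P/C)$ otherwise. The two bounds coincide if $\sqrt{PC}/e$ is an integer or exceeds $C$, and their ratio is $1-\mathcal{O}(1/(PC))$ in general. Exact aggregation thus costs $\Theta(\sqrt C)$ channel uses per bit, while the cut-set bound predicts $\mathcal{O}(1)$.
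\end{abstract}

\section{Introduction}

Every round of federated learning (FL) ends by adding up the clients' updates. A wireless channel adds signals by itself, and over-the-air (OTA) FL uses this to let all clients transmit at once \cite{COTAF}. With linear codes the sum can be recovered exactly, at a rate of $\frac12\log P$ for any number of clients, where $P$ is the signal-to-noise ratio (SNR) \cite{NG07,NG11}. This requires one receiver that hears everybody.

Without such a receiver, clients can exchange models with their neighbours, at a high cost in channel uses \cite{XSB}. Madhan-Sohini, Dominic, Shah and Prasad \cite{CWFL} proposed clustered wireless FL (CWFL) to lower this cost. Its $K$ clients are divided among $C$ cluster-heads. The clusters take turns on the uplink, which uses $C$ slots, and the cluster-heads then combine their results. Taking turns avoids inter-cluster interference. Had there been no interference, one uplink slot would have sufficed. This leaves a basic question about the architecture: how many uplink channel uses does clustering really need?

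Existing results do not answer it. Sums can be computed close to the cut-set bound over networks built from separate multiple access channels (MACs) \cite{ZPGS,JWG}, and achievable rates for clustered sensor networks are given in \cite{GBS}. For interfering clusters, analog transceivers have been optimised for mean-squared error or learning performance \cite{CZXH,WXLC,AF}. Interference alignment suggests that coding might remove most of the loss. It attains all the degrees of freedom of compute-and-forward on almost every channel \cite{NW}, and it gives each cluster half of the signal space \cite{LKH,SBWGB}; see \cite{DSJ} for two receivers that want the same sum. These alignment results fix the number of clients and let $P\to\infty$. At fixed $P$, standard compute-and-forward degrades as clients are added \cite{SCG}, but this concerns one scheme only. Converses below the cut-set bound exist for special channels, such as the erasure MAC \cite{KHN}. We know of none that gives the dependence on $C$ in Gaussian networks.

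\noindent\textbf{Contributions:} We find the many-client capacity of the clustered uplink. It is expressed through the concave function
\begin{equation}
\varphi(s)=\begin{cases}s/e,&0\le s\le e,\\ \log s,&s\ge e.\end{cases}
\end{equation}
\begin{itemize}
\item We give a scheme in which $g$ clusters transmit together. It achieves $\frac{g}{2C}\log\frac{PC}{g^2}$ for every $K$ and every interference pattern (Theorem~\ref{thm:ach}).
\item We prove that no code exceeds $\varphi(\sqrt{P/C})$ as $K\to\infty$, for almost all inter-cluster gains (Theorem~\ref{thm:conv} and Corollary~\ref{cor:cap}). The code may be nonlinear, have any length and depend on all the gains. The decoder may see the signals of all cluster-heads.
\item The bounds meet, up to rounding $g=\sqrt{PC}/e$ to an integer. At fixed SNR, a nat of the aggregate costs $(e+o(1))\sqrt{C/P}$ channel uses as $C$ grows. At high SNR, replacing the server by $C$ cluster-heads costs exactly a factor $C$ in power.
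\end{itemize}

\section{System Model}

Logarithms are natural, $[C]=\{1,\dots,C\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Clustered Wireless Uplink}

Client $k$ has a fixed vector $\vh_k\in\RR^C$ of gains to the cluster-heads. It belongs to a cluster $c(k)$ with $|h_{k,c(k)}|\ge1$. The other entries of $\vh_k$ are its \emph{cross gains}. All gains are known to all devices. Over $n$ real channel uses, the cluster-heads jointly receive
\begin{equation}
\vy=\tsum_{k=1}^K\vh_k\otimes\vx_k+\vz\in\RR^N,\qquad N=Cn,
\end{equation}
where $\vx_k\in\RR^n$, $\|\vx_k\|^2\le nP$ and $\vz\sim\mathcal N(0,\mI)$.

In the \emph{random clustered network}, clients are assigned to clusters independently and uniformly, and $h_{k,c(k)}=1$. The cross gains are drawn once, independently, from any law whose support contains an interval $[0,\delta]$ with $\delta>0$. Gaussian gains of arbitrarily small variance are an example.

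\subsection{Over-the-Air Aggregation Capacity}

Client $k$ holds a quantised update $\vw_k\in\mathbb Z_q^d$ and transmits a function $\vx_k$ of it. The updates are independent and uniform. A decoder estimates $\sum_k\vw_k\bmod q$ from $\vy$. A rate $R$ is achievable if there are codes with $n\to\infty$, $(d\log q)/n\to R$ and vanishing error probability. Both $q$ and $d$ may vary with $n$.

Let $R_K$ be the supremum of the achievable rates for the first $K$ clients of a sequence $\vh_1,\vh_2,\dots$. Fixing the update of one client shows that $R_{K+1}\le R_K\le R_1<\infty$. Hence $R_\infty=\lim_K R_K$ exists.

This is the cost of the uplink phase of one round. As in \cite{CWFL}, clients receive nothing during that phase. We do not charge for the exchange among cluster-heads. This strengthens the converse, and our scheme needs from that exchange only one weighted sum per channel use.

\section{Grouped Over-the-Air Aggregation}

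If $g$ cluster-heads add their received signals, they act as one receiver with $g$ times the noise. Their clients can all invert their channels to this receiver, so interference within the group becomes useful signal. Each client transmits for a fraction $g/C$ of the time and can use power $PC/g$. The SNR is therefore $PC/g^2$. Cross gains might cancel a client's own gain, and we prevent this with random phases. Random combining is borrowed from stochastic beamforming \cite{WMS}, and the coset codes follow the usual approach to compute-and-forward \cite{NG11,LFPNG}.

\begin{algorithm}
\caption{Grouped OTA aggregation}
\begin{algorithmic}[1]
\Require Updates $\vw_k$ and groups $\mathcal G_b=\{b,\dots,b+g-1\}$, taken modulo $C$
\Ensure $\sum_k\vw_k$
\State Each client solves \eqref{eq:coset} for its codewords $\vu_{k,b}$
\For{$b\in[C]$}
\State The clients of the clusters in $\mathcal G_b$ transmit
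\State The heads in $\mathcal G_b$ form \eqref{eq:comb} and decode $\sum_k\vu_{k,b}$
\EndFor
\State \Return $\sum_b\mD_b\sum_k\vu_{k,b}-\sum_k\vs_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
For every $K$ and all gains with $|h_{k,c(k)}|\ge1$,
\begin{equation}
R_K\ge R_*\triangleq\max_{g\in[C]}\frac{g}{2C}\log\frac{PC}{g^2}.
\end{equation}
Each positive rate below $R_*$ is achievable with $q=p$, for every sufficiently large prime $p$. With a shared random seed, the error probability is exponentially small in $n$ for all inputs.
\end{theorem}

\begin{proof}
Fix $g$, put $\Lambda=\frac12\log(PC/g^2)$, and let $0<6\eta<\Lambda$. Divide the frame into $C$ parts. In part $b$, the clients with $c(k)\in\mathcal G_b$ are active. Pair the real channel uses into complex symbols. Given phases $\theta_c$, the cluster-heads form
\begin{equation}\label{eq:comb}
\tfrac1{\sqrt g}\tsum_{c\in\mathcal G_b}e^{i\theta_c}y_c=\tsum_k a_kx_k+z,
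\end{equation}
where $a_k=g^{-1/2}\sum_{c\in\mathcal G_b}e^{i\theta_c}h_{k,c}$. The real and imaginary parts of $z$ are independent $\mathcal N(0,1)$ variables. For independent uniform phases, Jensen's formula in the variable $\theta_{c(k)}$ gives $\Ex\log|a_k|\ge-\frac12\log g$ for every active client.

By the law of large numbers, for large even $\ell$ we can fix $\ell/2$ phase vectors over which $\log|a_k|$ has mean at least $-\frac12\log g-\eta$, for all $b$ and all active $k$. Multiplication by these values of $a_k$ maps the ball of radius $\sqrt{\ell PC/g}$ in $\RR^\ell$ to an ellipsoid $\mathcal E_{k,b}$. For large $\ell$, its volume is at least $(2\pi e)^{\ell/2}e^{\ell(\Lambda-2\eta)}$.

Put $H_0=\frac12\log(2\pi e/\Delta^2)$. Choose $\Delta$ so small that an $\mathcal N(0,\Delta^{-2})$ variable, rounded to the nearest integer, has entropy at most $H_0+\eta$. By averaging over shifts, there is $\vo_{k,b}$ such that
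\[
\mathcal V_{k,b}=\{\vu\in\mathbb Z^\ell:\Delta\vu+\vo_{k,b}\in\mathcal E_{k,b}\}
\]
has at least $e^{\ell(H_0+\Lambda-2\eta)}$ points. They are distinct modulo every large prime $p$.

Each part repeats the phase pattern $\nu$ times, so $n=C\ell\nu$. Set
\[
r=\Big\lceil\frac{\ell\nu(H_0+3\eta)}{\log p}\Big\rceil,\qquad
d=\Big\lfloor\frac{g\ell\nu(\Lambda-6\eta)}{\log p}\Big\rfloor .
\]
The seed consists of independent uniform $\mA_b\in\mathbb F_p^{r\times\ell\nu}$, $\mD_b\in\mathbb F_p^{d\times\ell\nu}$, $\vs_{k,b}\in\mathbb F_p^r$ and $\vs_k\in\mathbb F_p^d$. For its $g$ active parts, client $k$ seeks $\vu_{k,b}\in\mathcal V_{k,b}^\nu$ with
\begin{equation}\label{eq:coset}
\mA_b\vu_{k,b}=\vs_{k,b},\qquad\tsum_b\mD_b\vu_{k,b}=\vw_k+\vs_k .
\end{equation}
Distinct candidates satisfy the first equation pairwise independently. By Chebyshev's inequality it has at least $e^{\ell\nu(\Lambda-5\eta)}/(2p)$ solutions in each part, except with exponentially small probability. The same argument, applied to $g$-tuples of these solutions, solves the second equation. The client sends the inputs that arrive as $\Delta\vu_{k,b}$ plus the known shifts. Its energy is at most $g\ell\nu\cdot PC/g=nP$.

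The decoder removes the shifts, divides by $\Delta$, rounds and reduces modulo $p$. In part $b$ it obtains $\sum_k\vu_{k,b}$ plus rounded noise. Except with exponentially small probability, this noise lies in a fixed typical set of size at most $e^{\ell\nu(H_0+2\eta)}$. Its image under $\mA_b$ is known from \eqref{eq:coset}. Another typical vector has the same image with probability at most $e^{-\eta\ell\nu}$. The decoder thus finds $\sum_k\vu_{k,b}$ for every $b$, and hence $\sum_k\vw_k$. The rate tends to $(g/C)(\Lambda-6\eta)$. For uniform updates, the seed can be fixed.
\end{proof}

\section{Optimality of Grouped Aggregation}

Call $\vp\in\RR^C$ \emph{populated} if $\vp=\lambda\vp'$, where $\lambda\ge1$ and $\vp'$ is the limit of a subsequence of $(\vh_k)$.

\begin{theorem}\label{thm:conv}
Let $\bar\vh_1,\dots,\bar\vh_C$ lie in the closure of the interior of the set of populated points. Then
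\begin{equation}
R_\infty\le\varphi\big(\sqrt{P\rho}\big),\qquad
\rho=\big\|\tfrac1C\tsum_c\bar\vh_c\bar\vh_c^\top\big\|.
\end{equation}
\end{theorem}

The cluster-heads observe $Cn$ dimensions. Without cross gains, they can use a lattice to remove the noise from all of them. We show that when the gains fill an open set, only about $n$ dimensions are useful, and the clusters must share them. The three lemmas that we need follow the proof.

Let $\vz_\Sigma\sim\mathcal N(0,\Sigma)$ denote fresh noise, and let $\vz$, $\vz'$, $\vz''$ be fresh standard Gaussian vectors. For a random vector $\vv\in\RR^N$ with side information $\Omega$, define
\begin{align*}
\Phi(\vv,\Sigma)&=I(\vv;\vv+\vz_\Sigma\mid\Omega),\\
\mJ(\vv)&=\Cov\big(\Ex[\vz\mid\vv+\vz,\Omega]\big).
\end{align*}
A scalar $t$ in place of $\Sigma$ means $t\mI$. The matrix $\mJ(\vv)$ is the Fisher information of $\vv+\vz$ given $\Omega$, and $0\preceq\mJ\preceq\mI$. We use the following standard facts.
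\begin{itemize}
\item[(F1)] $\Phi$ is nonincreasing in $\Sigma$, and $\Phi(\mA\vv,\mA\Sigma\mA^\top)\le\Phi(\vv,\Sigma)$. For arbitrarily dependent $\vv,\vv'$,
\[
\Phi(\vv+\vv',\Sigma+\Sigma')\le\Phi(\vv,\Sigma)+\Phi(\vv',\Sigma').
\]
\item[(F2)] $\Phi(\vv,1)\le\frac12\log\det(\mI+\Ex\vv\vv^\top)$. This is at most $\frac N2\log(1+\Ex\|\vv\|^2/N)\le\frac12\Ex\|\vv\|^2$.
\item[(F3)] $\Phi(\vv,t/2)-\Phi(\vv,t)\le\frac12\tr(\mI-\mJ(\vv/\sqrt t))$, by the I-MMSE relation \cite{GSV}.
\item[(F4)] The gradient of $h(\vv+\vz_\Sigma\mid\Omega)$ with respect to $\Sigma$ is $\frac12\Sigma^{-1/2}\mJ(\Sigma^{-1/2}\vv)\Sigma^{-1/2}$ \cite{PV}.
\item[(F5)] If $O'$ is a function of $O$ and of variables independent of $(O,\vz)$, then $\Cov\Ex[\vz|O']\preceq\Cov\Ex[\vz|O]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By continuity, we may take the $\bar\vh_c$ to be interior points. Fix $\eta\in(0,\frac12)$ and put
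\[
P'=\frac{P}{1-\eta},\qquad\kappa=\frac\eta C,\qquad G=\Big\lceil\frac{7C^2}{\eta}\Big\rceil,
\]
and $\beta=1+\max_c\|\bar\vh_c\|$. The parameters $L$, $1/r$, $m$, $1/\tau$, the pool size, $K$ and $n$ below are taken sufficiently large, in this order. The constants $c_1,c_2,c_3$ do not depend on them. We use codes for $K$ clients whose error probability $P_e$ vanishes and whose rate tends to some $R\in[R_\infty-\eta,R_1]$.

\emph{Step 1: Sampling the clients.}
Let $\mathcal U=\{1/G,2/G,\dots,1\}^C$, and define
\[
r_1=r,\qquad\epsilon_l=r_l^G,\qquad r_{l+1}=\epsilon_l^2 .
\]
For each $c$, form a tree whose paths are
\[
\vp_1=\bar\vh_c,\qquad\vp_{l+1}=\vp_l+r_l\vu_l,\quad\vu_l\in\mathcal U,\ l\in[L].
\]
Let $\mathcal P$ be the set of nodes at levels $1,\dots,L$ of the $C$ trees. For small $r$, all points on the paths are populated and have norm at most $\beta$. To each node $\vp=\lambda\vp'$ assign a pool of clients with $\|\vh_k-\vp'\|\le\tau$. Choose the pools disjoint and among the first $K$ clients.

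A \emph{block} is drawn as follows. For each node $\vp$, pick independently a uniform client $k$ of its pool and a uniform update $\vw_\vp$. Let $\vx_\vp$ be the resulting codeword divided by $\lambda\sqrt{1-\eta}$, so that $\|\vx_\vp\|^2\le nP'$. Draw $m$ independent blocks, with $m$ a power of $4$. Let $\vt$ be the sum of all their signals $\vp\otimes\vx_\vp$, and $\vs$ the sum of all their updates. From now on, the identities of the sampled clients are side information in every entropy, information and conditional expectation.

Suppose no client is picked twice. After removing the unsampled clients and dividing by $\sqrt{1-\eta}$, the channel output is
\[
(\vt+\vz)+\big(\ve+\sqrt{\eta/(1-\eta)}\,\vz'\big),
\]
with $\|\ve\|\le m|\mathcal P|\tau\sqrt{nP'}$. Revealing the second term gives at most $\Phi(\ve,\eta)$ nats. Let $P_{\rm rep}$ be the probability of a repeated client, which is small for large pools. Fano's inequality and (F2) yield
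\begin{align}
H(\vs\mid\vt+\vz)&\le(P_e+P_{\rm rep})d\log q+\log2+\Phi(\ve,\eta)\nonumber\\
&\le\eta n.\label{eq:fano}
\end{align}

\emph{Step 2: Adding harmless noise.}
Choose $\Sigma\succeq\mI$ to minimise
\begin{equation}\label{eq:var}
h(\vt+\vz_\Sigma\mid\vs)+3\kappa\tr\Sigma^{-1/6}.
\end{equation}
A minimiser exists because the objective is continuous and at least $\frac12\log\det\Sigma$. Put
\[
\tilde\vt=\Sigma^{-1/2}\vt,\qquad\mM(\vh)=\Sigma^{-1/2}(\vh\otimes\mI_n).
\]
Then $\mM$ is linear in $\vh$, and $\|\mM(\vh)\|\le\|\vh\|$.

Comparing with $\Sigma=\mI$ shows that the extra noise raises the entropy in \eqref{eq:var} by at most $3\kappa N=3\eta n$. It does not lower $h(\vt+\vz_\Sigma)$. Since $H(\vs|\vy)=H(\vs)+h(\vy|\vs)-h(\vy)$ for any such observation $\vy$, \eqref{eq:fano} gives
\begin{equation}\label{eq:dec}
H(\vs\mid\tilde\vt+\vz)\le4\eta n .
\end{equation}

The derivative of \eqref{eq:var} is nonnegative in every positive semidefinite direction. By (F4), with $\vs$ as side information,
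\[
\mJ(\tilde\vt)\succeq\kappa\Sigma^{-1/6}.
\]
Fix a path $\vp_1,\dots,\vp_{L+1}$. By (F5), this bound remains true if we keep only the nodes $\vp_1,\dots,\vp_L$ of each block, and reveal the sum of their updates in each block. Lemma~\ref{lem:disc} therefore applies, with $b=L^2\beta^2P'$. Withdrawing the revealed sum costs at most $d\log q$ nats. Writing $\vx_l=\vx_{\vp_l}$ in the first block, we obtain
\begin{equation}\label{eq:disc}
\Phi\big(\tsum_{l\le L}\mM(\vp_l)\vx_l,\ m^{-1/2}\big)\le c_1n\log L .
\end{equation}
The right side does not depend on the resolution $m^{-1/2}$. We take $m^{-1/2}\le\epsilon_L^2$.

\emph{Step 3: Selecting one client from each tree.}
Define
\[
\Gamma(\vh,\epsilon)=\mM(\vh)\mM(\vh)^\top+\epsilon^2\mI .
\]
On the fixed path, let $\Gamma_l=\Gamma(\vp_{L+1},\epsilon_l)$, $\va_l=\mM(\vp_l-\vp_{L+1})\vx_l$ and $\va_{>l}=\sum_{j>l}\va_j$. By (F1), (F2) and \eqref{eq:disc},
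\[
\Phi(\tsum_l\va_l,\Gamma_L)\le c_1n\log L+\Phi(\tsum_l\vx_l,1)\le c_2n\log L .
\]
The $\vx_l$ are independent and $\Gamma_L\preceq\Gamma_l$, so the chain rule gives
\begin{align*}
\Phi(\tsum_l\va_l,\Gamma_L)&\ge\tsum_lI(\vx_l;\va_l+\va_{>l}+\vz_{\Gamma_l})\\
&\ge\tsum_l\big[\Phi(\va_l,2\Gamma_l)-\Phi(\va_{>l},\epsilon_l^2)\big].
\end{align*}
For the last line, reveal $\epsilon_l\vz'-\va_{>l}$ and add it to the observation.

We have $\|\vp_j-\vp_{L+1}\|\le2\sqrt C\,r_j$, so $\|\va_{>l}\|\le4\epsilon_l^2\sqrt{CnP'}$. By (F2), the subtracted terms total at most $n$ for small $r$. The same distance bound gives $\Gamma_l\preceq2\Gamma(\vp_{l+1},\epsilon_l)$. Also,
\[
\Phi(\mM(\vp_{L+1})\vx_l,L\Gamma_l)\le\Phi(\vx_l,L)\le nP'/(2L).
\]
Now $\mM(\vp_l)\vx_l=\va_l+\mM(\vp_{L+1})\vx_l$ and $2(L+2)\le4L$. Hence (F1) gives, for every path,
\begin{equation}\label{eq:path}
\sum_{l=1}^L\Phi\big(\mM(\vp_l)\vx_l,\ 4L\,\Gamma(\vp_{l+1},\epsilon_l)\big)\le c_3n\log L .
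\end{equation}

Average \eqref{eq:path} over the paths of each tree and sum over the trees. Some level $l$ contributes at most $Cc_3n(\log L)/L$. Hence each tree $c$ has a node $\vp^c$ at this level, with codeword $\vx^c$, such that
\begin{align}
&\sum_{\vu\in\mathcal U}\Phi\big(\mM(\vp^c)\vx^c,\ 4L\,\Gamma(\vp^c+r_l\vu,\epsilon_l)\big)\nonumber\\
&\qquad\le G^CCc_3n(\log L)/L\le\eta n .\label{eq:sel}
\end{align}

\emph{Step 4: A common subspace.}
Let $\xi_c$ consist of the $G^C$ noisy observations of $\mM(\vp^c)\vx^c$ in \eqref{eq:sel}, with independent noises. Then $I(\vx^c;\xi_c)\le\eta n$. Put
\[
\mQ_c=\Ex\Cov(\vx^c\mid\xi_c),\qquad\mB_c=\mM(\vp^c)\mQ_c\mM(\vp^c)^\top .
\]
The conditional mean has a smaller error covariance than any one observation, so
\[
\mB_c\preceq4L\,\Gamma(\vp^c+r_l\vu,\epsilon_l)\quad\text{for all }\vu\in\mathcal U .
\]
Lemma~\ref{lem:pencil} gives an orthogonal projection $\Pi$ of rank at most $(1+\eta)n$ such that $\|(\mI-\Pi)\mB_c(\mI-\Pi)\|\le\epsilon_l$ for all $c$.

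Let $\rho'=\|\frac1C\sum_c\vp^c(\vp^c)^\top\|$. Since $\Sigma\succeq\mI$, we have $\frac1C\sum_c\mM(\vp^c)\mM(\vp^c)^\top\preceq\rho'\mI$. Thus some $c$ satisfies $\|\Pi\mM(\vp^c)\|_F^2\le(1+\eta)\rho'n$. Fix this $c$, and let $\sigma_1,\dots,\sigma_n$ be the singular values of $\mM(\vp^c)\mQ_c^{1/2}$. Split this matrix using $\Pi$ and $\mI-\Pi$. Since $\tr\mQ_c\le nP'$, the triangle and Cauchy--Schwarz inequalities for the nuclear norm give
\begin{equation}\label{eq:nuc}
\tfrac1n\tsum_j\sigma_j\le\sqrt{(1+\eta)P'\rho'}+\sqrt{\epsilon_l}.
\end{equation}

\emph{Step 5: Bounding the rate.}
Let $\vw$ be the update of the selected client. The vector $\vv=\mM(\vp^c)(\vx^c-\Ex[\vx^c|\xi_c])$ has covariance $\mB_c$. Put $\omega_j=\max(1,\sigma_j^2/4)$. Let $\vg$ be an independent centred Gaussian vector whose covariance is obtained from $\mB_c$ by replacing each eigenvalue $\sigma_j^2$ by $\omega_j-1$. Define
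\[
\vb=\vv/2-\vg,\qquad\vy'=\tilde\vt+\vz-\vb .
\]
Given $\xi_c$ and all other updates, $\vs$ is equivalent to $\vw$, and $\vy'$ is equivalent to $\vv/2+\vg+\vz$. By the Gaussian bound on mutual information,
\begin{equation}\label{eq:r1}
d\log q\le\eta n+\tfrac12\tsum_j\log\Big(1+\frac{\sigma_j^2}{4\omega_j}\Big)+H(\vs\mid\vy').
\end{equation}
Write $\vz=\sqrt\eta\,\vz'+\sqrt{1-\eta}\,\vz''$. Then $\vy'$ is the sum of $\tilde\vt+\sqrt\eta\,\vz'$ and $\sqrt{1-\eta}\,\vz''-\vb$. Using \eqref{eq:dec},
\begin{align}
H(\vs\mid\vy')&\le H(\vs\mid\vy',\vb)+I(\vb;\vs,\vy')\nonumber\\
&\le4\eta n+I(\vb;\vs,\tilde\vt+\sqrt\eta\,\vz')+\Phi(\vb,1-\eta).\label{eq:r2}
\end{align}
The vector $\vb$ depends only on the first block and on fresh noise, and the $m$ blocks are i.i.d. Hence the middle term of \eqref{eq:r2} is at most
\[
\frac{d\log q+\Phi(\tilde\vt,\eta)}{m}=n\cdot\mathcal O\Big(\frac{\log m}{m}\Big)\le\eta n .
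\]
By (F2), the last term is at most $\frac12\sum_j\log(\omega_j+\sigma_j^2/4)+\eta n$. Combining these bounds with \eqref{eq:r1},
\[
d\log q\le7\eta n+\sum_{j=1}^n\log\frac{\omega_j+\sigma_j^2/4}{\sqrt{\omega_j}} .
\]
If $\sigma_j\ge2$, the $j$-th term is $\log\sigma_j\le\varphi(\sigma_j)$. Otherwise it is $\log(1+\sigma_j^2/4)$. This function is convex on $[0,2]$, so it is at most $\frac12\sigma_j\log2\le\sigma_j/e=\varphi(\sigma_j)$. By concavity of $\varphi$ and \eqref{eq:nuc},
\[
R_\infty\le8\eta+\varphi\big(\sqrt{(1+\eta)P'\rho'}+\sqrt{\epsilon_l}\big).
\]
For small $r$ we have $\rho'\le\rho+\eta$ and $\epsilon_l\le\eta$, whichever nodes were selected. Letting $\eta\to0$ completes the proof.
\end{proof}

We now prove the lemmas. The first shows that summing independent copies drives down every eigenvalue of the Fisher information that is below one. It uses the projection of score functions, as in \cite{JB,ABBN}. Its constants do not depend on the dimension or on the law of the summands, which matters here because $n\to\infty$ first.

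\begin{lemma}\label{lem:sq}
Let $(\vv_j,\Omega_j)$, $j\in[4]$, be i.i.d., and let $\mJ=\mJ(\vv_1)$. Let $\mJ'=\mJ(\vv')$, where $\vv'=\sum_j\vv_j/\sqrt2$ has side information $\Omega'=(\Omega_j)_{j\le4}$. Then
\[
\mJ'\preceq\tfrac12(\mJ+\mJ^2).
\]
If $\lambda_s$ is the least eigenvalue after $s$ such steps, then $(1-\lambda_0)\lambda_s\le(2/3)^s$.
\end{lemma}

\begin{proof}
Write $\vz=(\vz_1+\vz_2)/\sqrt2$ with independent standard $\vz_1,\vz_2$, and let $O=(\vv'+\vz,\Omega')$. Fix a vector $\va$ and put $f_j=\va^\top\Ex[\vz_1\mid\vv_j+\vz_1,\Omega_j]$. The observation $O$ is a function of $(\vv_j+\vz_1,\Omega_j)$ and of variables independent of $(\vv_j,\Omega_j,\vz_1)$. Hence
\[
\Ex[f_j|O]=\va^\top\Ex[\vz_1|O]=\va^\top\Ex[\vz|O]/\sqrt2 .
\]
Let $\mathcal F$ be generated by $\vz$ and all the $(\vv_j,\Omega_j)$. It determines $O$, so
\[
\va^\top\mJ'\va\le2\,\Ex\big(\Ex[\tfrac14\tsum_jf_j\mid\mathcal F]\big)^2 .
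\]
Write $f_j=u+e_j$, where $u=\Ex[f_j|\vz_1]$ does not depend on $j$. Given $\vz$, the variables $\Ex[e_j|\mathcal F]$ are independent and centred. Therefore
\[
\tfrac12\va^\top\mJ'\va\le\Ex(\Ex[u|\vz])^2+\tfrac14\Ex e_1^2 .
\]
The function $u$ is centred. Its linear Hermite component is $(\mJ\va)^\top\vz_1$, because $\Ex[\vz_1f_1]=\mJ\va$. Conditioning on $\vz$ multiplies the squared norm of the component of degree $i$ by $2^{-i}$. Thus $\Ex(\Ex[u|\vz])^2\le\frac14\|\mJ\va\|^2+\frac14\Ex u^2$. Since $\Ex u^2+\Ex e_1^2=\va^\top\mJ\va$, the matrix inequality follows.

It implies $\lambda_{s+1}\le\lambda_s(1+\lambda_s)/2$. If $\lambda_0<1$, this gives
\[
\frac{\lambda_{s+1}}{1-\lambda_{s+1}}\le\frac{1+\lambda_s}{2+\lambda_s}\cdot\frac{\lambda_s}{1-\lambda_s}\le\frac23\cdot\frac{\lambda_s}{1-\lambda_s},
\]
which proves the last claim. The case $\lambda_0=1$ is trivial.
\end{proof}

The second lemma says that if noise remains visible in a long sum, then each summand is essentially discrete. It is in the spirit of Hochman's inverse theorem for entropy \cite{Hoch}, which concerns a fixed dimension.

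\begin{lemma}\label{lem:disc}
Let $(\vv_j,\Omega_j)$, $j\in[m]$, be i.i.d., with $m=4^S$, $\vv_j\in\RR^N$ and $\Ex\|\vv_j\|^2\le bN$. Let $\Sigma\succeq\mI$ and $\vu_j=\Sigma^{-1/2}\vv_j$. Suppose that $\mJ(\sum_j\vu_j)\succeq\kappa\Sigma^{-1/6}$, with all $\Omega_j$ as side information. Then, for an absolute constant $c_0$,
\[
\Phi(\vu_1,m^{-1/2})\le c_0N\log(2+b+1/\kappa).
\]
\end{lemma}

\begin{proof}
Fix an integer $0\le s<S$ and put $t=2^{-s}$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $8^s$, and let $\Pi'=\mI-\Pi$. Then $\Ex\|\Pi\vu_j\|^2\le8^{-s}bN$. Define $\vo_j=\Pi(\vu_j+t\vz_j')$ with independent standard noises $\vz'_j$.

Apply Lemma~\ref{lem:sq} $s$ times, in the range of $\Pi'$, to $\Pi'\vu_j/\sqrt t$ with side information $(\Omega_j,\vo_j)$. The resulting vector is $\Pi'\sum_{j\le4^s}\vu_j$. Its side information determines $\sum_{j\le4^s}\vo_j$, which is $\Pi\sum_{j\le4^s}\vu_j$ plus noise of variance $4^st^2=1$. The final observation therefore determines $\sum_{j\le4^s}\vu_j+\vz$.

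By (F5) and the hypothesis, the final Fisher matrix has least eigenvalue at least $\kappa8^{-s/6}$. So the initial one satisfies
\[
1-\lambda_0\le(2\sqrt2/3)^s/\kappa\le0.95^s/\kappa .
\]
Let $\Phi_\vo$ denote $\Phi$ with the added side information $\vo_1$. By (F3),
\begin{align*}
\Phi_\vo(\Pi'\vu_1,t/2)&\le\Phi_\vo(\Pi'\vu_1,t)+0.95^sN/\kappa\\
&\le\Phi(\vu_1,t)+0.95^sN/\kappa .
\end{align*}
By the chain rule,
\[
\Phi(\vu_1,\tfrac t2)\le\Phi_\vo(\Pi'\vu_1,\tfrac t2)+\Phi(\Pi\vu_1,t^2)+\Phi(\Pi\vu_1,\tfrac t2).
\]
The last two terms total at most $2^{1-s}bN$ by (F2). With $A=2+2b+1/\kappa$, we conclude that
\[
\Phi(\vu_1,2^{-s-1})-\Phi(\vu_1,2^{-s})\le0.95^sAN .
\]
Let $s_0=\lceil20\log A\rceil$. The increments with $s\ge s_0$ total at most $20N$. Finally, $\Phi(\vu_1,2^{-s_0})\le\frac N2\log(1+2^{s_0}b)=\mathcal O(N\log A)$ by (F2). This also covers the case $S\le s_0$.
\end{proof}

The last lemma is a robust form of the fact that a matrix depending linearly on $\vh$ has nearly its generic rank at most points of a grid.

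\begin{lemma}\label{lem:pencil}
Let $\mM(\vh)\in\RR^{N\times n}$ be linear in $\vh\in\RR^C$, with $N=Cn$ and $\|\mM(\vh)\|\le\|\vh\|$. Let $\epsilon=r^G$. Suppose that, for each $c\in[C]$, the grid $\vp^c+r\,\mathcal U$ lies in $[-\beta,\beta]^C$ and
\[
0\preceq\mB_c\preceq\mu\,\Gamma(\vh,\epsilon)\quad\text{for all }\vh\in\vp^c+r\,\mathcal U .
\]
If $r\le r_0(C,G,\beta,\mu)$, there is an orthogonal projection $\Pi$ of rank at most $(1+7C^2/G)n$ with $\|(\mI-\Pi)\mB_c(\mI-\Pi)\|\le\epsilon$ for all $c$.
\end{lemma}

\begin{proof}
Let $D_\mB(\vh)=\log\det(\mB+\Gamma(\vh,\epsilon))$, and let $\vh^*$ maximise $D_0$ on $[-\beta,\beta]^C$. Fix $c$ and write $\mB=\mB_c$. Put $\mA(\vh)=(\mB+\epsilon^2\mI)^{-1/2}\mM(\vh)$ and
\[
F(\vh)=\tfrac12\log\det\big(\mI_n+\mA(\vh)^{\mathsf H}\mA(\vh)\big),\quad\vh\in\mathbb C^C .
\]
For real $\vh$, $D_\mB(\vh)-2F(\vh)$ is constant.

Let one coordinate $t$ of $\vh$ vary, with the others real and fixed. Let $t_1,\dots,t_G$ be its grid values, and let $t^*\in[-\beta,\beta]$. By the Cauchy--Binet formula, $e^{F(t)}$ is the norm of a vector of polynomials of degree at most $n$. Projecting this vector on its direction at $t^*$ gives a polynomial $\psi$ of degree at most $n$ with $\log|\psi|\le F$, and with equality at $t^*$.

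On the circle $|t-t_i|=\epsilon$ we have $\|\mA(t)-\mA(t_i)\|\le1$. Hence
\[
\mI+\mA(t)^{\mathsf H}\mA(t)\preceq3\big(\mI+\mA(t_i)^\top\mA(t_i)\big),
\]
so $F(t)\le F(t_i)+n$ there. Apply Jensen's formula to $\psi$ on this circle, and use $|t^*-t_i|\le2\beta$. With $\zeta$ ranging over the roots of $\psi$, we get
\[
F(t^*)-F(t_i)\le n+\sum_\zeta\log\Big(1+\frac{2\beta}{\max(|t_i-\zeta|,\epsilon)}\Big).
\]
Each root is at distance less than $r/(2G)$ from at most one $t_i$. The average over $i$ of the right side is therefore at most
\[
n\Big[1+\log\Big(1+\frac{4\beta G}{r}\Big)+\frac1G\log\Big(1+\frac{2\beta}{\epsilon}\Big)\Big],
\]
which is at most $3n\log(1/r)$ for small $r$.

Apply this to the $C$ coordinates in turn. It follows that $D_\mB(\vh^*)$ exceeds the grid average of $D_\mB$ by at most $6N\log(1/r)$. On the grid, the hypothesis gives
\[
D_\mB(\vh)\le D_0(\vh)+N\log(1+\mu),
\]
and $D_0(\vh)\le D_0(\vh^*)$. So for small $r$,
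\[
D_\mB(\vh^*)-D_0(\vh^*)\le7N\log(1/r).
\]
Let $\Pi_0$ project onto the orthogonal complement of the range of $\mM(\vh^*)$. Since $\Gamma(\vh^*,\epsilon)^{-1}\succeq\epsilon^{-2}\Pi_0$, the left side is at least $\log\det(\mI+\epsilon^{-2}\Pi_0\mB\Pi_0)$. Each eigenvalue of $\Pi_0\mB\Pi_0$ above $\epsilon$ contributes at least $G\log(1/r)$ to it. Hence there are at most $7N/G$ such eigenvalues. Let $\Pi$ project onto the span of their eigenvectors, for all $c$, together with the range of $\mM(\vh^*)$.
\end{proof}

\section{Consequences for Clustered FL}

\subsection{Capacity Across the Number of Clusters}

\begin{corollary}\label{cor:cap}
In the random clustered network, almost surely,
\[
R_*\le R_\infty\le\varphi\big(\sqrt{P/C}\big).
\]
The bounds are equal if $P\ge e^2C$ or $\sqrt{PC}/e\in[C]$. For every $P\ge e^2/C$, their ratio is at least $1-e^2/(4PC)$.
\end{corollary}

\begin{proof}
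Almost surely, every point in the support of the law of $\vh_k$ is the limit of a subsequence. This includes every $\vh$ with $h_c=1$ and all other entries in $(0,\delta)$. The multiples $\lambda\vh$ with $\lambda>1$ form an open set whose closure contains the $c$-th unit vector. Theorem~\ref{thm:conv} thus applies with $\rho=1/C$.

If $P\ge e^2C$, take $g=C$ in Theorem~\ref{thm:ach}. If $e^2/C\le P\le e^2C$, let $g$ be the integer nearest to $g^*=\sqrt{PC}/e$, and put $x=g/g^*$. The achieved rate divided by the upper bound is $x(1-\log x)\ge1-(x-1)^2$, and $|x-1|\le1/(2g^*)$.
\end{proof}

Table~\ref{tab} evaluates the formulas at $P=e^2$, about $8.7$~dB. When $C$ is a perfect square, the optimal cost is then exactly $\sqrt C$ channel uses per nat.

\begin{table}[ht]
\centering
\caption{Uplink channel uses per nat at $P=e^2$, as $K\to\infty$.}
\label{tab}
\begin{tabular}{lrrrr}
\hline
Number of clusters $C$&4&16&64&256\\
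\hline
No cross gains (achievable)&1&1&1&1\\
Clusters take turns ($g=1$)&2.4&6.7&20.8&67.9\\
Optimum, for any $\delta>0$&2&4&8&16\\
\hline
\end{tabular}
\end{table}

\subsection{Cost of Averaging the Models}

\begin{corollary}
Fix $K$, $d$ and the gains, and suppose $R_*>0$. The clients hold models $\bm\theta_k\in[0,1]^d$. Their average is required to within $\epsilon$ in every coordinate, with a worst-case failure probability that vanishes as $\epsilon\to0$. With a shared seed, $(1+o(1))d\log(1/\epsilon)/R_*$ channel uses suffice, and $(1-o(1))d\log(1/\epsilon)/R_K$ are necessary.
\end{corollary}

\begin{proof}
Write each coordinate to accuracy $\epsilon$ in base $\lfloor p/K\rfloor$. A sum of $K$ digits is less than $p$, so Theorem~\ref{thm:ach} recovers the digit sums exactly. Letting $p$ grow slowly gives the first claim.

For the second, take $q=\lfloor1/(3K\epsilon)\rfloor$ and $\bm\theta_k=\vw_k/q$, with $\vw_k$ uniform on $\{0,\dots,q-1\}^d$. Multiplying the estimate by $Kq$ and rounding gives $\sum_k\vw_k$. Fano's inequality keeps $(d\log q)/n$ bounded, so $n\to\infty$. After the seed is fixed, every limit point of this ratio is an achievable rate.
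\end{proof}

\subsection{The Effect of Weak Interference}

If the cross gains are exactly zero, the clusters work in parallel, and Theorem~\ref{thm:ach} with $C=1$ gives $R_\infty\ge\frac12\log P$. For any $\delta>0$, the limit drops to at most $\varphi(\sqrt{P/C})$. Stronger interference cannot push it below $R_*$. With many clients, arbitrarily weak generic interference is therefore essentially the worst case.

The usual tools miss this loss. The cut-set bound is at least $\frac12\log(1+P)$ for all $K$ and $C$, so it overestimates the limiting capacity by a factor of order $\sqrt C$. Degrees of freedom miss it too, because $\frac12\log(P/C)$ has the full pre-log.

\section{Conclusions}

With many clients, exact OTA aggregation by $C$ cluster-heads takes $(e+o(1))\sqrt{C/P}$ uplink channel uses per nat. This is attained by letting about $\sqrt{PC}/e$ clusters transmit together and adding the signals of their cluster-heads. No form of interference alignment or joint decoding does better.

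The scheme works for every $K$, but the converse is a limit statement. The number of clients used in its proof is an iterated exponential in $C$, and we do not know how quickly $R_K$ approaches its limit. The converse also leaves open the effect of feedback to the clients within an aggregation, and the exact capacity when $\sqrt{PC}/e$ is a non-integer below $C$.

\end{document}
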